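# Necessary and Sufficient Conditions for Convergence of Nonautonomous Annealing with Radially Decreasing Step Densities

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider simulated annealing on a convex body in $\mathbb R^n$ in which the temperature decreases monotonically to zero and the law of the step changes with time, both in a predetermined way. The only assumption on the steps is that each has a density which is a nonincreasing function of one fixed norm. We find all such algorithms that converge in probability to the global minimizers of every continuous cost function. We do the same for cost functions whose traps have bounded width and depth. When the tails of the steps have a continuous limiting profile, we also find the critical cooling exponent of each individual continuous function. An example in the plane shows that the criterion fails for Gaussian steps with rotating axes.

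**Keywords** Global optimization · Simulated annealing · Nonautonomous random search · Critical depth · Dirichlet form

**Mathematics Subject Classification** 90C26 · 60J20 · 60J05

A random search can leave a local minimum by jumping over the surrounding barrier or by climbing it. Simulated annealing, as it is used in continuous optimization, gradually gives up both possibilities, since the steps become shorter while the temperature falls. The basic question is how fast this may be done without losing convergence.

Ombach and Tarłowski (2012) studied schemes $X_{t+1}=T_t(X_t,Y_t)$ in which both the method $T_t$ and the law of the random input $Y_t$ depend on time. They proved convergence for compact families of methods that never increase the mean cost and decrease it strictly at bounded intervals. Their first example is a search in balls of prescribed radii, and they named simulated annealing as a goal for further work. Annealing with shrinking steps lies outside their assumptions, because it increases the mean cost at a strict local minimum.

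For a fixed generating mechanism much is known. On a finite set, Hajek (1988) proved that annealing with nondecreasing inverse temperatures $\beta_t\to\infty$ converges if and only if $\sum_t e^{-d^\star\beta_t}=\infty$, where $d^\star$ is the greatest depth of a nonglobal minimum. Holley et al. (1989) treated diffusions in smooth potentials. Haario and Saksman (1991) and Bélisle (1992) gave sufficient conditions on continuous domains.

For steps that change with time, Szu and Hartley (1987) and Ingber (1989) argued heuristically that it is enough to propose every region infinitely often. Yang (2000) proved convergence in probability under conditions on the decay of the tails of the proposals. Gerber and Bornn (2018) proved almost sure convergence when the proposal densities are bounded below on the whole domain by a nonsummable sequence and $\sum_t\beta_t^{-1}\log t<\infty$. These two papers admit some proposals that we do not, but they rely on jumps across the whole domain. Gelfand and Mitter (1993) analyzed shrinking Gaussian steps for smooth costs and particular schedules. We know of no earlier necessary and sufficient condition on a continuous domain in which both schedules are free.

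We give such a condition for monotone cooling and radially nonincreasing step densities. The cost function is only continuous, and the step laws at different times need not be related to each other or to the temperature. The algorithm converges for all cost functions exactly when jumping alone suffices or climbing alone suffices.

The main difficulty is that the law of $X_t$ need never be close to the Gibbs distribution. We therefore work with the backward equation and estimate its solutions uniformly in the step sizes. Dirichlet forms are a standard tool in annealing, see Holley et al. (1989). The usefulness of reversing measures that increase with time is known from Dembo et al. (2019). Our pointwise estimate adapts the iteration of De Giorgi (1957), with a barrier in place of a cutoff as in Caffarelli et al. (2011).

The main results, Theorems 1 and 2, are stated in Sect. 1. Section 2 contains the energy inequalities, Sect. 3 the pointwise estimate, and Sect. 4 the proofs of both theorems. In Sect. 5 we apply them to uniform, Cauchy and Gaussian steps. In Sect. 6 we show that the assumption on the shape of the steps cannot be dropped.

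## 1

Let $A\subset\mathbb R^n$ be a compact convex set with nonempty interior. Let $|\cdot|$ be any norm, scaled so that $A$ has diameter 1, and let Lebesgue measure $\lambda$ be scaled so that $\lambda(A)=1$. Let $f:A\to\mathbb R$ be continuous and put $A^\star=\arg\min f$.

Let $X_0\in A$, $Z_t\in\mathbb R^n$ and $\xi_t$, $t\ge0$, be independent random variables, the $\xi_t$ being standard exponential. The algorithm is

$$
X_{t+1}=\begin{cases}X_t+Z_t,&\text{if } X_t+Z_t\in A \text{ and } \beta_t\big(f(X_t+Z_t)-f(X_t)\big)\le\xi_t,\\ X_t,&\text{otherwise.}\end{cases}\tag{1}
$$

This is the Metropolis rule at inverse temperature $\beta_t$. In Sects. 1–5 we assume:

**(S1)** $0<\beta_0\le\beta_1\le\cdots$ and $\beta_t\to\infty$.

**(S2)** $Z_t$ has a density $q_t(|z|)$, where $q_t$ is nonincreasing.

We take $q_t$ left-continuous. We say that the algorithm *converges for $f$* if, for every distribution of $X_0$ and every $\varepsilon>0$,

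$$
\lim_{t\to\infty}\operatorname{Prob}\big(\operatorname{dist}(X_t,A^\star)<\varepsilon\big)=1 .
$$

Equivalently, $f(X_t)\to\min f$ in probability.

For $x\in A\setminus A^\star$ define

$$
\operatorname{gap}(x)=\operatorname{dist}\big(x,\{f<f(x)\}\big),\qquad \operatorname{depth}(x)=\inf_\Gamma\max_\Gamma f-f(x),
$$

where $\Gamma$ runs over the continuous paths in $A$ from $x$ to $\{f<f(x)\}$. For $0<R\le1$ and $0<D\le\infty$, let $\mathcal F(R,D)$ be the class of continuous functions with $\operatorname{gap}(x)<R$ and $\operatorname{depth}(x)<D$ for all $x\notin A^\star$. By convexity of $A$, the class $\mathcal F(1,\infty)$ contains every continuous function.

Put $v_t=\mathbb E\big[|Z_t|^2;\,|Z_t|\le1\big]$ and consider two conditions:

**(J$_R$)** $\ \sum_t\operatorname{Prob}(\ell<|Z_t|\le1)=\infty$ for every $\ell\in(0,R)$.

**(T$_D$)** $\ \sum_t v_te^{-d\beta_t}=\infty$ for every $d\in(0,D)$.

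**Theorem 1** *Assume* (S1) *and* (S2)*. Let $0<R\le1$ and $0<D\le\infty$. The following are equivalent:*

(a) *The algorithm converges for every $f\in\mathcal F(R,D)$.*

(b) *For every Lipschitz $f\in\mathcal F(R,D)$ and uniformly distributed $X_0$, $\inf_t f(X_t)=\min f$ almost surely.*

(c) *At least one of the conditions* (J$_R$), (T$_D$) *holds.*

*In particular, the algorithm converges for every continuous function if and only if* (J$_1$) *or* (T$_\infty$) *holds.*

For a single function, jumping and climbing can cooperate. To describe this, let $\chi:(0,1]\to[0,\infty]$ be continuous. A *route* is a finite concatenation of continuous paths and jumps in $A$. Its *height* is the largest of the values of $f$ on its paths and of the numbers

$$\max\{f(y),f(z)\}+\chi(|y-z|)$$

over its jumps $y\to z$. Let $\operatorname{depth}_\chi(x)$ be the infimum of the heights of routes from $x$ to $\{f<f(x)\}$, minus $f(x)$. Put

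$$
d_\chi(f)=\sup_{x\notin A^\star}\operatorname{depth}_\chi(x).
$$

For $\chi\equiv\infty$ we recover the ordinary depth. Depths with costs on the transitions are familiar from generalized annealing on finite sets (Trouvé 1996).

**Theorem 2** *Assume* (S1) *and* (S2)*, and let $f$ be continuous and nonconstant. Suppose that for some continuous $\chi:(0,1]\to[0,\infty]$,*

$$
\lim_{t\to\infty}\frac1{\beta_t}\log\frac{v_t}{q_t(\ell)}=\chi(\ell)\qquad\text{for all }\ell\in(0,1].\tag{2}
$$

1. *If $\sum_tv_te^{-d\beta_t}=\infty$ for some $d>d_\chi(f)$, then the algorithm converges for $f$.*
2. *If $\sum_tv_te^{-d\beta_t}<\infty$ for some $0\le d<d_\chi(f)$ and $X_0$ is uniformly distributed, then $\inf_tf(X_t)>\min f$ with positive probability.*

*Remark 1* Theorem 1 needs no regularity such as (2) and leaves no schedule undecided. Theorem 2 does not decide the case in which the critical exponent of the series equals $d_\chi(f)$. Neither theorem covers reheating, steps adapted to the trajectory, or product densities such as that of Ingber (1989) for $n\ge2$.

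## 2

Put $B(x,r)=\{y\in A:|y-x|\le r\}$ and $\gamma=1/\lambda\{z:|z|\le1\}\le1$. Since $x+r(A-x)\subset B(x,r)$,

$$
r^n\le\lambda(B(x,r))\le r^n/\gamma\qquad(x\in A,\ 0<r\le1).
$$

We use Khinchin's representation of a unimodal law as a mixture of uniform laws. Write $q_t(\ell)=\nu_t([\ell,1])$ for $0<\ell\le1$, with a measure $\nu_t$. Let $r_t$ have the law $\gamma^{-1}r^n\nu_t(\mathrm dr)$ on $(0,1]$, with the remaining mass $\operatorname{Prob}(|Z_t|>1)$ placed at 0. Steps longer than 1 are always rejected. Hence the law of $(X_t)$ is unchanged if we first draw independent radii $r_t$ and then take $Z_t$ uniform on $\{|z|\le r_t\}$. We have

$$
q_t(\ell)=\gamma\,\mathbb E[r_t^{-n};\,r_t\ge\ell],\qquad v_t=\tfrac n{n+2}\,\mathbb E r_t^2,\qquad \operatorname{Prob}(\ell<|Z_t|\le1)=\mathbb E\big[1-(\ell/r_t)^n;\,r_t>\ell\big].\tag{3}
$$

In the lemmas and propositions below, the radii may be any independent variables in $[0,1]$, with $q_t$ and $v_t$ given by (3). This includes deterministic radii, to which we can pass by conditioning.

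All functions are bounded and measurable, and integrals are over $A$ unless stated otherwise. The constants $c,C>0$ may change from line to line and never depend on $t$. In Sects. 2 and 3 they are also independent of the radii, the temperatures and the level $b$ introduced below. By $\operatorname{Prob}_{t,x}$ we denote the law of the algorithm started from $X_t=x$.

The transition operator of the step from $t$ to $t+1$ is

$$
P_tg(x)=(1-\kappa_t(x))g(x)+\int p_t(x,y)g(y)\,\mathrm dy,
$$

where $p_t(x,y)=q_t(|x-y|)e^{-\beta_t(f(y)-f(x))_+}$ and $\kappa_t(x)=\int p_t(x,y)\,\mathrm dy$.

Fix a level $b\in\mathbb R$ and put

$$
w_t=e^{\beta_t(b-f)},\qquad m_t=\int_{\{f>b\}}w_t,\qquad\langle g,h\rangle_t=\int ghw_t,\qquad\|g\|_t^2=\langle g,g\rangle_t .
$$

Then $1\ge m_t\searrow0$. The kernel

$$
k_t(x,y)=w_t(x)p_t(x,y)=q_t(|x-y|)\min\{w_t(x),w_t(y)\}
$$

is symmetric. So $P_t$ is a self-adjoint contraction for $\langle\cdot,\cdot\rangle_t$, and it preserves integrals against $w_t$. Its Dirichlet form is

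$$
\mathcal E_t(g,h)=\langle g,h-P_th\rangle_t=\frac12\iint(g(x)-g(y))(h(x)-h(y))\,k_t(x,y)\,\mathrm dx\,\mathrm dy,
$$

and we write $\mathcal E_t(g)=\mathcal E_t(g,g)$. A sequence of functions $\phi_t:A\to[0,1]$ is a *subsolution* if $\phi_t\le P_t\phi_{t+1}$ everywhere.

**Lemma 1** *If $0\le g\le1$, then $\int gw_t\le\int gw_{t+1}+m_t-m_{t+1}$. For any subsolution,*

$$
\int\phi_tw_t-m_t\ \le\ \int\phi_{t+1}w_t-m_t\ \le\ \int\phi_{t+1}w_{t+1}-m_{t+1}.\tag{4}
$$

*Proof* The difference $w_t-w_{t+1}$ is nonpositive on $\{f\le b\}$ and nonnegative on $\{f>b\}$. This gives the first statement and the second inequality in (4). The first inequality in (4) follows from the invariance of $w_t$. □

**Lemma 2** *For every $\eta>0$ there is $c>0$ such that $\|g\|_t^2-\|P_tg\|_t^2\ge ce^{-\eta\beta_t}\mathcal E_t(g)$ for all $g$ and $t$.*

*Proof* We have $I-P_t^2=(I+P_t)(I-P_t)$ and $I-P_t\ge0$. By the spectral theorem it is enough to show that

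$$
\langle g,g+P_tg\rangle_t\ge ce^{-\eta\beta_t}\|g\|_t^2.\tag{5}
$$

This inequality is preserved by mixing and is trivial for radius 0. So let $r_t=r>0$ be deterministic. Choose $\delta\in(0,1]$ such that $|f(x)-f(y)|\le\eta/2$ for $|x-y|\le\delta$. Put $\rho=\delta r/2$ and

$$
Q=\iint_{|x-y|\le2\rho}(g(x)+g(y))^2w_t(x)\,\mathrm dx\,\mathrm dy .
$$

The left side of (5) equals $\frac12\iint(g(x)+g(y))^2P_t(x,\mathrm dy)w_t(x)\,\mathrm dx$, so it is at least $\frac\gamma2r^{-n}e^{-\eta\beta_t/2}Q$. On the other hand,

$$
4g(x)^2\le3\big[(g(x)+g(y))^2+(g(x)+g(z))^2+(g(y)+g(z))^2\big].
$$

Multiply by $w_t(x)$ and integrate over $x\in A$ and $y,z\in B(x,\rho)$. In the last term use $w_t(x)\le e^{\eta\beta_t/2}w_t(y)$. We obtain $\rho^{2n}\|g\|_t^2\le C\rho^ne^{\eta\beta_t/2}Q$, and (5) follows. □

**Lemma 3** *Let $G\subset A$ be convex. If $r_t=r$ is deterministic and $0<r\le\rho\le1$, then*

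$$
\mathcal E_t(g)\ge c\,\big(\inf_Gw_t\big)\,r^2\rho^{-n-2}\iint_{x,y\in G,\ |x-y|\le\rho}(g(x)-g(y))^2\,\mathrm dx\,\mathrm dy.\tag{6}
$$

*For arbitrary radii,*

$$
\mathcal E_t(g)\ge c\,\big(\inf_Gw_t\big)\,v_t\iint_{G\times G}(g(x)-g(y))^2\,\mathrm dx\,\mathrm dy.\tag{7}
$$

*Proof* Denote the double integral in (6) by $Q(\rho)$ and let $j=\lceil\rho/r\rceil\le2\rho/r$. Divide the segment from $x$ to $y=x+h$ into $j$ equal parts and apply the Cauchy–Schwarz inequality. In the $i$th term substitute $x'=x+ih/j$ and $h'=h/j$. This gives $Q(\rho)\le j^{n+2}Q(\rho/j)\le(2\rho/r)^{n+2}Q(r)$. Since $\mathcal E_t(g)\ge\frac\gamma2r^{-n}(\inf_Gw_t)Q(r)$, we get (6). Taking $\rho=1$ and averaging over $r_t$ gives (7). □

**Lemma 4** *Let $\eta>0$. Assume that one of the following holds:*

- *$\phi\le P_t\phi'$, $\ g=(\phi-\psi)_+$, $\ g'=(\phi'-\psi)_+$;*
- *$\phi=P_t\phi'$, $\ g=\phi-\psi$, $\ g'=\phi'-\psi$.*

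*Then, with constants independent of these functions,*

$$
\|g\|_t^2+ce^{-\eta\beta_t}\mathcal E_t(g)\le\|g'\|_t^2+Ce^{\eta\beta_t}\int_{\{g\ne0\}}\int(\psi(x)-\psi(y))^2k_t(x,y)\,\mathrm dy\,\mathrm dx.\tag{8}
$$

*Proof* In both cases

$$
\|g\|_t^2=\langle g,\phi-\psi\rangle_t\le\langle g,P_tg'\rangle_t-\mathcal E_t(g,\psi)\le\tfrac12\|P_tg\|_t^2+\tfrac12\|g'\|_t^2+|\mathcal E_t(g,\psi)|.
$$

By Lemma 2, with $\alpha=ce^{-\eta\beta_t}$,

$$\|g\|_t^2+\alpha\,\mathcal E_t(g)\le\|g'\|_t^2+2|\mathcal E_t(g,\psi)|.$$

Only pairs with at least one point in $\{g\neq0\}$ contribute to $\mathcal E_t(g,\psi)$. So, if $Q$ denotes the double integral in (8), then $2|\mathcal E_t(g,\psi)|\le2\sqrt{\mathcal E_t(g)Q}\le\frac\alpha2\mathcal E_t(g)+\frac2\alpha Q$. □

## 3

Lemma 1 controls a subsolution only on average. Since the law of $X_t$ may be concentrated on a very small set, we need a bound at every point.

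**Proposition 1** *For any $\eta,\theta>0$ there is $\beta^*$, depending only on $A$, the norm, $f$, $\eta$ and $\theta$, with the following property. Let the radii be deterministic, let $b\in\mathbb R$ and let $\beta_s\ge\beta^*$. Let $\phi_t$, $s\le t\le N$, be a subsolution with $\int\phi_tw_t\le1$ for all $t$. Assume that either*

(i) *$N<\infty$ and $\phi_N=0$ on $\{f\le b\}$, or*

(ii) *$N=\infty$ and $\sum_tr_t^2e^{-\eta\beta_t}=\infty$.*

*Then $\phi_t(x_0)\le\theta$ for all such $t$ and all $x_0$ with $f(x_0)\le b-(2n+3)\eta$.*

*Proof* Choose $\delta\in(0,1]$ such that $|f(x)-f(y)|\le\eta$ for $|x-y|\le4\delta$. Put $G=B(x_0,2\delta)$ and $\Lambda_t=e^{\eta\beta_t}$. Then

$$
\Lambda_t^{2n+2}\le w_t\le w_{t+1}\ \text{ on }G,\qquad\sup_Gw_t\le\Lambda_t\inf_Gw_t.\tag{9}
$$

Integrating $p_t(x,\cdot)$ over $B(x,\delta r_t)$ gives

$$
\kappa_t(x)\ge\gamma\delta^n\Lambda_t^{-1}\qquad\text{if }x\in B(x_0,\delta)\text{ and }r_t>0.\tag{10}
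$$

For $k\ge0$ define

$$
\psi_k(x)=\theta(1-2^{-k-1})+\frac{|x-x_0|}\delta,\qquad\Delta_k=\theta2^{-k-3},\qquad\rho_{k,t}=2^{-k}\Lambda_t^{-2},\qquad U_k=\frac2\theta\,4^{-nk}.
$$

Thus $\psi_{k+1}=\psi_k+2\Delta_k$. The sets $S_t^k=\{\phi_t>\psi_k\}$ lie in $B(x_0,\delta)$. We prove the following two statements by induction on $k$.

**(I$_k$)** $\int_{S_t^k}w_t\le U_k$ for all $t$.

**(II$_k$)** If $t<N$, $r_t\ge\rho_{k,t}$ and $x\in B(x_0,\delta)$, then

$$\int p_t(x,y)\big(\phi_{t+1}(y)-\psi_k(x)-\Delta_k\big)\,\mathrm dy\le0.$$

The constants below do not depend on $k$ or $x_0$, so one choice of $\beta^*$ serves for all steps. Note that (I$_k$) and (9) imply

$$
\lambda(S_t^k),\ \lambda(S_{t+1}^k)\le U_k\Lambda_t^{-2n-2}\le\frac2\theta\,\rho_{k,t}^{\,n+1}.\tag{11}
$$

*Step 1: $k=0$.* Statement (I$_0$) is Markov's inequality. By Lemma 1, $\int\phi_{t+1}w_t\le2$. Also $p_t(x,y)\le r_t^{-n}w_t(y)/w_t(x)$. So for $r_t\ge\Lambda_t^{-2}$ and $x\in B(x_0,\delta)$, (9) gives

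$$\int p_t(x,y)\phi_{t+1}(y)\,\mathrm dy\le2\Lambda_t^{-2}.$$

By (10), this is at most $\kappa_t(x)\theta/2$ when $\beta^*$ is large. Hence (II$_0$) holds.

*Step 2:* (I$_k$) *and* (II$_{k-1}$) *imply* (II$_k$). Write $\rho=\rho_{k,t}$. The case $r_t\ge2\rho$ follows from (II$_{k-1}$). If $\rho\le r_t<2\rho$ and $|y-x|\le r_t$, then

$$
\phi_{t+1}(y)\le\psi_k(x)+2\rho/\delta+\mathbf 1_{S_{t+1}^k}(y).
$$

By (10) and (11), the integral in (II$_k$) is at most

$$
-\kappa_t(x)\Delta_k+2\rho/\delta+\rho^{-n}\lambda(S_{t+1}^k)\le2^{-k}\big(-c\Lambda_t^{-1}+C\Lambda_t^{-2}\big).
$$

This is negative when $\beta^*$ is large.

*Step 3:* (I$_k$) *and* (II$_k$) *imply* (I$_{k+1}$). Put

$$\psi=\psi_k+\Delta_k,\qquad g_t=(\phi_t-\psi)_+,\qquad F_t=\|g_t\|_t^2 .$$

The function $g_t$ vanishes outside $S_t^k$. We have $F_t\le1$ and, by (9), $\|g_{t+1}\|_t^2\le F_{t+1}$. We claim that there are numbers $\alpha_t$ and $M$ with

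$$
(1+\alpha_t)F_t\le F_{t+1}+\alpha_tM,\qquad\alpha_t\ge c\,r_t^2\Lambda_t^{-1},\qquad M=C\,4^{-k}\Lambda_s^{-1}U_k.\tag{12}
$$

If $r_t=0$, then $g_t\le g_{t+1}$ and we take $\alpha_t=0$.

If $r_t\ge\rho=\rho_{k,t}$, then (II$_k$) gives $g_t\le(1-\kappa_t)g_{t+1}$. By (10) we may take $\alpha_t=c\Lambda_t^{-1}$.

Let $0<r_t<\rho$. For large $\beta^*$ we have $\rho\le\delta$ and, by (11), $\lambda(S_t^k)\le\rho^n/2$. So for each $x\in S_t^k$ the ball $B(x,\rho)$ lies in $G$, and $g_t$ vanishes on a part of it of measure at least $\rho^n/2$. By (6) and (9),

$$
\mathcal E_t(g_t)\ge c\,\Lambda_t^{-1}r_t^2\rho^{-2}F_t .
$$

The double integral in (8) is at most $(r_t/\delta)^2U_k$. Lemma 4 now gives

$$
\big(1+c\,4^k\Lambda_t^2r_t^2\big)F_t\le F_{t+1}+C\Lambda_tr_t^2U_k,
$$

which implies (12) with $\alpha_t=c\,4^k\Lambda_t^2r_t^2$.

It follows from (12) that $(F_t-M)_+\le(1+\alpha_t)^{-1}(F_{t+1}-M)_+$. In case (i) we have $F_N=0$. In case (ii) the $F_t$ are bounded and $\sum\alpha_t=\infty$. In both cases $F_t\le M$ for all $t$. Since $g_t>\Delta_k$ on $S_t^{k+1}$,

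$$
\int_{S_t^{k+1}}w_t\le M\Delta_k^{-2}\le C\Lambda_s^{-1}U_k\le U_{k+1}
$$

when $\beta^*$ is large. This completes the induction.

*Step 4.* If $r_t>0$, apply (II$_k$) at $x_0$, with $k$ so large that $\rho_{k,t}\le r_t$. Since $\psi_k(x_0)+\Delta_k\le\theta$, we get

$$
(\phi_t(x_0)-\theta)_+\le(1-\kappa_t(x_0))\,(\phi_{t+1}(x_0)-\theta)_+ .
$$

This also holds if $r_t=0$. In case (i) we have $\phi_N(x_0)=0$. In case (ii) we have $\sum_t\kappa_t(x_0)=\infty$ by (10). Hence $\phi_t(x_0)\le\theta$. □

From now on let $L=\liminf_{t\to\infty}f(X_t)$.

**Corollary 1** *For any $\varepsilon,\theta>0$ there is $s_0$, independent of the radii, such that*

$$
\operatorname{Prob}_{t,x}\big(f(X_N)>f(x)+\varepsilon\big)\le\theta\qquad\text{for all }x\in A,\ N\ge t\ge s_0.\tag{13}
$$

*Moreover, $f(X_t)\to L$ in probability.*

*Proof* It is enough to prove (13) for deterministic radii. Take $b=f(x)+\varepsilon$, $\eta=\varepsilon/(2n+3)$ and $\phi_t(y)=\operatorname{Prob}_{t,y}(f(X_N)>b)$. Then $\int\phi_Nw_N=m_N$, so (4) gives $\int\phi_tw_t\le m_t\le1$. Case (i) of Proposition 1 yields (13).

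For $a\in\mathbb R$, the first time $t\ge s_0$ with $f(X_t)<a$ is finite on $\{L<a\}$. By the Markov property and (13),

$$\limsup_{N\to\infty}\operatorname{Prob}\big(L<a,\ f(X_N)>a+\varepsilon\big)\le\theta .$$

Here $\theta$ is arbitrary. Letting $a$ run over finitely many multiples of $\varepsilon$, we get $\operatorname{Prob}(f(X_N)>L+2\varepsilon)\to0$. Finally, $\operatorname{Prob}(f(X_N)<L-\varepsilon)\to0$ by the definition of $L$. □

## 4

By Corollary 1, convergence follows once we know that $L=\min f$ almost surely. We give two sufficient conditions for this, valid for every initial distribution, and then one obstruction.

**Proposition 2** *If $\operatorname{gap}(x)<R$ for all $x\notin A^\star$ and* (J$_R$) *holds, then $L=\min f$ almost surely.*

*Proof* By (3) and the Borel–Cantelli lemma, $\limsup r_t\ge R$ almost surely. Condition on the radii and choose times $t_j\uparrow\infty$ with $\lim_j r_{t_j}\ge R$. By Corollary 1 we may pass to a subsequence along which $f(X_{t_j})\to L$ almost surely.

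Fix a countable base of nonempty open subsets of $A$. By Lévy's conditional Borel–Cantelli lemma, the following holds almost surely for every $V$ in the base: if $\sum_jP_{t_j}(X_{t_j},V)=\infty$, then $V$ is visited infinitely often.

Suppose that $L>\min f$ on a trajectory with these properties. Let $x$ be a limit point of $X_{t_j}$, so that $f(x)=L$. Since $\operatorname{gap}(x)<R$, some $V$ in the base satisfies $\sup_Vf<L$ and $\sup_{y\in V}|y-x|<R$. For infinitely many $j$, all points of $V$ are better than $X_{t_j}$ and lie within $r_{t_j}$ of it. For these $j$ we have $P_{t_j}(X_{t_j},V)\ge\gamma\lambda(V)>0$. So $V$ is visited infinitely often, which contradicts $\sup_Vf<L$. □

**Proposition 3** *Let $\chi\equiv\infty$, or let $\chi$ be continuous and satisfy* (2)*. If $\operatorname{depth}_\chi(x)<D$ for all $x\notin A^\star$ and* (T$_D$) *holds, then $L=\min f$ almost surely.*

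*Proof* Fix $a\in(\min f,\max f]$. It is enough to find $\varepsilon>0$ with $\operatorname{Prob}(|L-a|<\varepsilon)=0$, since countably many such intervals cover $(\min f,\max f]$.

*Step 1.* Call a pair $G,G'$ of nonempty open subsets of $A$ an *$h$-link* if there is $C$ such that, for all large $t$ and all $g$,

$$
v_te^{\beta_t(b-h)}\iint_{G\times G'}(g(x)-g(y))^2\,\mathrm dx\,\mathrm dy\le C\,\mathcal E_t(g).\tag{14}
$$

This property does not depend on $b$, and it persists when $h$ is increased. By (7), it holds if $G$ and $G'$ lie in one ball on which $f\le h$. By (2) and the monotonicity of $q_t$, it also holds if $|x-y|\le\ell$ on $G\times G'$ and $\sup_{G\cup G'}f+\chi(\ell)<h$. The latter case does not occur when $\chi\equiv\infty$. Hence any route of height less than $h$ yields a finite chain of $h$-links joining small neighborhoods of its endpoints.

Apply this to every point of the compact set $\{f=a\}$ and pass to a finite subcover. We obtain $d\in(0,D)$, $\varepsilon>0$ and finitely many chains of $(a+d)$-links such that:

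- their first sets cover $\{|f-a|\le2\varepsilon\}$;
- their last sets lie in $\{f\le a-\varepsilon\}$;
- $d+9\varepsilon<D$.

Along each chain use the inequality

$$
\lambda(G')\int_Gg^2\le2\iint_{G\times G'}(g(x)-g(y))^2\,\mathrm dx\,\mathrm dy+2\int_{G'}g^2 .
$$

Take $b=a-\varepsilon$. For large $t$ and every $g$ vanishing on $\{f\le a-\varepsilon\}$, (14) then gives

$$
v_te^{-(d+\varepsilon)\beta_t}\int_{\{f\le a+2\varepsilon\}}g^2\le C\,\mathcal E_t(g).\tag{15}
$$

*Step 2.* Let $\Omega_t$ be the event that $f(X_u)>a-\varepsilon$ for all $u\ge t$. The functions $\phi_t(x)=\operatorname{Prob}_{t,x}(\Omega_t)$ form a subsolution and vanish on $\{f\le a-\varepsilon\}$. Still with $b=a-\varepsilon$, we have $\|\phi_t\|_t^2\le m_t\le1$. By Lemmas 2 and 1,

$$
ce^{-\varepsilon\beta_t}\mathcal E_t(\phi_{t+1})\le\|\phi_{t+1}\|_t^2-\|\phi_t\|_t^2\le\|\phi_{t+1}\|_{t+1}^2-\|\phi_t\|_t^2+m_t-m_{t+1}.
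$$

The right side telescopes. Writing $Q_t=\int_{\{f\le a+2\varepsilon\}}\phi_{t+1}^2$ and using (15), we get

$$
\sum_tv_te^{-(d+2\varepsilon)\beta_t}Q_t<\infty .
$$

Since $\sum_tv_te^{-(d+9\varepsilon)\beta_t}=\infty$, we have $Q_t\le e^{-7\varepsilon\beta_t}$ for infinitely many $t$.

*Step 3.* Now change the level to $b=a+2\varepsilon$. Wherever $\phi_{t+1}\ne0$, the new weight satisfies $w_t\le e^{3\varepsilon\beta_t}$. Along the times just found,

$$
\int_{\{f\le b\}}\phi_{t+1}w_t\le e^{3\varepsilon\beta_t}Q_t^{1/2}\longrightarrow0 .
$$

Let $\phi_t^{\mathbf r}$ be defined like $\phi_t$, but conditionally on the radii $\mathbf r=(r_u)_{u\ge0}$. Then $\phi_t=\mathbb E\phi_t^{\mathbf r}$. By Fatou's lemma, for almost every $\mathbf r$,

$$\liminf_{t\to\infty}\int_{\{f\le b\}}\phi_{t+1}^{\mathbf r}w_t=0.$$

By (4), the sequence $\int\phi_t^{\mathbf r}w_t-m_t$ is nondecreasing, and each term is bounded by the corresponding integral in the last display. Therefore $\int\phi_t^{\mathbf r}w_t\le m_t\le1$ for all $t$.

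Put $\eta=\varepsilon/(2n+3)<D$. The variables $r_t^2e^{-\eta\beta_t}$ are independent, take values in $[0,1]$, and have nonsummable means. So their sum is almost surely infinite. Case (ii) of Proposition 1 shows that $\phi_t^{\mathbf r}\le1/2$ on $\{f\le a+\varepsilon\}$ for all large $t$.

By Lévy's zero–one law, $\phi_t^{\mathbf r}(X_t)\to1$ almost surely on each $\Omega_u$. Hence $L\ge a+\varepsilon$ almost surely on $\bigcup_u\Omega_u$, and this union contains $\{L>a-\varepsilon\}$. □

**Proposition 4** *Suppose that $\{f\le H\}$ is the union of disjoint compact sets $K\neq\emptyset$ and $K'\supset A^\star$. Put $a=\min_Kf$. Assume that $\sum_tv_te^{-d\beta_t}<\infty$ for some $0\le d<H-a$, and that for all large $t$,*

$$
q_t(|x-y|)\,e^{-\beta_t\max\{f(x),f(y)\}}\le v_te^{-\beta_tH}\qquad(x\in K,\ y\in K').\tag{16}
$$

*If $X_0$ is uniformly distributed, then $\inf_tf(X_t)>\min f$ with positive probability.*

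*Proof* Put $\eta=(H-a-d)/2$ and $b=a+\eta$. Let $\psi:A\to[0,1]$ be Lipschitz, equal to 0 on $K$ and to 1 on $K'$. If $\psi(x)\neq\psi(y)$, then either one of the two points lies in $\{f>H\}$, or (16) applies to them. So for large $t$,

$$
\iint(\psi(x)-\psi(y))^2k_t(x,y)\,\mathrm dx\,\mathrm dy\le Cv_te^{\beta_t(b-H)}=Cv_te^{-(d+\eta)\beta_t}.
$$

Fix $N$ and put $g_t=P_t\cdots P_{N-1}\psi-\psi$. Then $|g_t|\le1$ and $g_N=0$. Apply Lemmas 4 and 1 and sum over $t$. For large $s$ and all $N\ge s$ we obtain

$$
\|g_s\|_s^2\le m_s+C\sum_{t\ge s}v_te^{-d\beta_t}=:\omega_s,
$$

and $\omega_s\to0$.

The set $V=\{f<b\}\setminus K'$ is a nonempty open subset of $A$ contained in $K$, and $w_s\ge1$ on it. Put $\varepsilon=(a-\min f)/3>0$. Let $\tau$ be the first time $t\ge s$ with $f(X_t)\le a-2\varepsilon$. Since $\psi=1$ on $\{f<a\}$, (13) gives, for large $s$ and $x\in V$,

$$
\operatorname{Prob}_{s,x}(\tau\le N)\le2\operatorname{Prob}_{s,x}(f(X_N)<a)\le2g_s(x).
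$$

Letting $N\to\infty$, we get $\int_V\operatorname{Prob}_{s,x}(\tau<\infty)^2\,\mathrm dx\le4\omega_s$.

Fix a large $s$ with $4\omega_s<\lambda(V)$. Then $\operatorname{Prob}_{s,x}(\tau=\infty)>0$ on a set $V'\subset V$ of positive measure. After removing a null set, every neighborhood of every point of $V'$ meets $V'$ in positive measure. Then $P_t(x,V')>0$ for all $x\in V'$ and all $t$. So with positive probability $X_0,\dots,X_s\in V'$ and $\tau=\infty$. On this event $f(X_t)>\min f+\varepsilon$ for all $t$. □

*Proof of Theorem 1* The implication (c)⇒(a) follows from Corollary 1 together with Proposition 2, or with Proposition 3 for $\chi\equiv\infty$. The implication (a)⇒(b) is clear.

Suppose that (c) fails. Then $\sum_tv_te^{-d\beta_t}<\infty$ for some $d\in(0,D)$, and the series in (J$_R$) converges for some $\ell_0\in(0,R)$. Fix $\ell\in(\ell_0,R)$. By (3), $\sum_t\operatorname{Prob}(r_t>\ell)<\infty$.

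Choose $y,z\in A$ with $\ell<|y-z|<R$. Choose $H$ and $\varepsilon>0$ with $1+d<H$ and $H+2\varepsilon<1+D$. For large $M$ define the Lipschitz function

$$
f(x)=\min\big\{H+\varepsilon+\varepsilon|x-z|,\ \ 1+M|x-y|,\ \ M|x-z|\big\}.
$$

Here $A^\star=\{z\}$ and $f(y)=1$. From any $x\ne y,z$, a straight move towards $y$ or $z$ lowers $f$ at once, so $\operatorname{gap}(x)=\operatorname{depth}(x)=0$. Also $\operatorname{gap}(y)<R$ and $\operatorname{depth}(y)\le H+2\varepsilon-1<D$. Thus $f\in\mathcal F(R,D)$. The set $\{f\le H\}$ is the union of $K=B(y,(H-1)/M)$ and $K'=B(z,H/M)$, which are more than $\ell$ apart for large $M$.

Choose $t_0$ so that the event $\{r_t\le\ell\text{ for all }t\ge t_0\}$ has probability at least $1/2$, and condition on it. The radii remain independent and each $v_t$ is at most doubled. The left side of (16) now vanishes for $t\ge t_0$. By Proposition 4, (b) fails. □

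*Proof of Theorem 2* Statement 1 follows from Corollary 1 and Proposition 3 with $D=d$.

For statement 2, choose $x_0\notin A^\star$ and numbers $H,H_1$ with

$$
f(x_0)+d<H<H_1<f(x_0)+\operatorname{depth}_\chi(x_0).
$$

Let $G$ be the set of points that can be reached from $x_0$ by routes of height less than $H_1$. Then $f\ge f(x_0)$ on $G$. Any ball contained in $\{f<H_1\}$ either lies in $G$ or is disjoint from it. Hence $K=\{f\le H\}\cap G$ and $K'=\{f\le H\}\setminus G$ are compact. Moreover $\min_Kf=f(x_0)$ and $A^\star\subset K'$.

If $x\in K$ and $y\in K'$, then $\max\{f(x),f(y)\}+\chi(|x-y|)\ge H_1$. By continuity of $\chi$, there are $0<\ell<|x-y|$ and $h<\max\{f(x),f(y)\}$ with $h+\chi(\ell)>H$. On a neighborhood of $(x,y)$, the left side of (16) is at most $q_t(\ell)e^{-\beta_th}$. By (2), this is at most $v_te^{-\beta_tH}$ for large $t$. Compactness of $K\times K'$ gives (16), and Proposition 4 applies. □

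## 5

We apply the theorems to three families of steps, always assuming (S1).

*Uniform steps.* Let $A=[0,1]^n$ with the maximum norm, and let $Z_t$ be uniform on $[-r_t,r_t]^n$, where $0<r_t\le1$. By Theorem 1, the algorithm converges for all $f\in\mathcal F(R,D)$ if and only if

$$
\limsup_{t\to\infty}r_t\ge R\qquad\text{or}\qquad\sum_tr_t^2e^{-d\beta_t}=\infty\ \text{ for all }d\in(0,D).
$$

This is an annealed counterpart of Theorem 5 of Ombach and Tarłowski (2012). That theorem gives almost sure convergence for a search that accepts only improvements, under the same assumption on the gaps. It requires radii bounded away from zero, radii at least $R$ at bounded intervals, and level sets of measure zero. None of these three requirements is needed here.

*Cauchy steps.* Let the norm be Euclidean, and let $Z_t$ have density proportional to $(\sigma_t^2+|z|^2)^{-(n+1)/2}$, with bounded $\sigma_t>0$. Both $v_t$ and $\operatorname{Prob}(\ell<|Z_t|\le1)$, for fixed $\ell\in(0,1)$, are of order $\sigma_t$. Theorem 1 gives the following.

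**Corollary 2** *Under* (S1)*, annealing with isotropic Cauchy steps of bounded scales $\sigma_t$ converges for every continuous function if and only if $\sum_t\sigma_t=\infty$.*

So the heuristic rule of Szu and Hartley (1987) is exact for these steps, whatever the rate of monotone cooling.

*Gaussian steps.* Let the norm be Euclidean and $Z_t\sim N(0,\sigma_t^2I)$, with bounded $\sigma_t>0$. Then $v_t$ is of order $\sigma_t^2$. The algorithm converges for all $f\in\mathcal F(R,D)$ if and only if

$$
\sum_te^{-\ell^2/(2\sigma_t^2)}=\infty\ \text{ for all }\ell\in(0,R)\qquad\text{or}\qquad\sum_t\sigma_t^2e^{-d\beta_t}=\infty\ \text{ for all }d\in(0,D).
$$

In classical Boltzmann annealing the variance is proportional to the temperature: $\sigma_t^2=a/\beta_t$ and $\beta_t=c^{-1}\log(t+2)$, with constants $a,c>0$. Then (2) holds with $\chi(\ell)=\ell^2/(2a)$, and $\sum_tv_te^{-d\beta_t}$ diverges exactly when $d\le c$. Theorem 2 gives the critical cooling constant.

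**Corollary 3** *Let $f$ be continuous and nonconstant, and let $\chi(\ell)=\ell^2/(2a)$. Boltzmann annealing converges for $f$ if $c>d_\chi(f)$, and does not converge for $f$ if $c<d_\chi(f)$.*

## 6

One might expect symmetry of the steps to be enough for Theorem 1, since symmetry is what makes the Gibbs distribution invariant. We show that it is not enough even for Gaussian steps. The construction uses the fact that a product of slowly turning projections loses almost nothing, known in quantum theory as the Zeno effect (Misra and Sudarshan 1977).

**Theorem 3** *Let $A$ be the Euclidean disc $\{|x|\le1/2\}\subset\mathbb R^2$, let $f(x^1,x^2)=-(x^1)^2$, and let $X_0$ be uniformly distributed. For every $\varepsilon>0$ there are a sequence $\beta_t$ satisfying* (S1)*, centered Gaussian steps with invertible covariances $\Sigma_t$, and deterministic times $0=t_1<s_1<t_2<s_2<\cdots$ such that:*

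1. *Each $\Sigma_t$ has largest eigenvalue 1, $\Sigma_t=I$ infinitely often, and $\sum_te^{-d\beta_t}\,z\cdot\Sigma_tz=\infty$ for all $d>0$ and $z\neq0$. In particular, both* (J$_1$) *and* (T$_\infty$) *hold.*
2. *$f(X_{s_k})\to\min f$ almost surely.*
3. *With probability at least $1-\varepsilon$, $\ |f(X_{t_k})-f(X_0)|\le\varepsilon$ for all $k$.*

*For small $\varepsilon$, therefore, the algorithm does not converge for $f$.*

*Proof*

*Step 1.* Fix $\beta$. Let $\mu$ be the probability measure on $A$ with density $w$ proportional to $e^{-\beta f}$, and extend $w$ by zero outside $A$. Put $e_\alpha=(\cos\alpha,\sin\alpha)$ and

$$
u_\alpha(x)=\mu\{y:(y-x)\cdot e_\alpha\le0\}.
$$

Let $\Pi_\alpha$ be the kernel that replaces $x$ by a point drawn, with density proportional to $w$, from the chord through $x$ orthogonal to $e_\alpha$. The function $u_\alpha$ is constant on each such chord. In polar coordinates around $x$ we find

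$$
\partial_\alpha u_\alpha(x)=-\int_{\mathbb R}s\,w(x+se_{\alpha+\pi/2})\,\mathrm ds .
$$

This is jointly continuous in $\alpha$ and $x$, because a line meets $\partial A$ in at most two points. Parametrize a chord by arc length. The average of $\partial_\alpha u_\alpha$ over it is proportional to $\iint(s-s')w(s)w(s')\,\mathrm ds\,\mathrm ds'=0$. Hence

$$
\Pi_\alpha(\partial_\alpha u_\alpha)=0.\tag{17}
$$

Let $N$ be a multiple of 4 and put $\alpha_j=2\pi j/N$. Start from a random interior point $\zeta_0$ of $A$, and draw $\zeta_{j+1}$ from $\Pi_{\alpha_j}(\zeta_j,\cdot)$ for $0\le j<N$. Put $W_j=u_{\alpha_j}(\zeta_j)$. Since also $W_j=u_{\alpha_j}(\zeta_{j+1})$,

$$
W_{j+1}-W_j=\frac{2\pi}N\,\partial_\alpha u_{\alpha_j}(\zeta_{j+1})+o(1/N),
$$

with a uniform error term. By (17), the leading terms are martingale differences of size $O(1/N)$. Doob's inequality gives

$$
\max_{j\le N}|W_j-W_0|\longrightarrow0\quad\text{in probability, as }N\to\infty.\tag{18}
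$$

*Step 2.* The function $u_{2\pi}=u_0$ is a continuous, strictly increasing function of $x^1$. So (18) implies that $f(\zeta_N)-f(\zeta_0)\to0$ in probability.

Now let $\beta\to\infty$, and take $N=N(\beta)$ so large that this convergence and (18) persist. The measure $\mu$ tends weakly to the uniform law on the two points $(\pm\frac12,0)$. Hence $W_0\to\frac12$, and so $W_{N/4}\to\frac12$ in probability. The number $W_{N/4}$ is the $\mu$-measure of the part of $A$ below the horizontal chord through $\zeta_{N/4}$. Therefore the height of this chord tends to 0 in probability.

The point $\zeta^*=\zeta_{N/4+1}$ is drawn from this chord with density proportional to $e^{\beta(x^1)^2}$. So $f(\zeta^*)\to\min f$ in probability.

Insert one step of the form (1), with $Z\sim N(0,I)$, immediately after $\zeta^*$. Since $A^\star$ has measure zero and $\beta\to\infty$, this step is rejected with probability tending to 1. Thus, for any $\varepsilon'>0$ and for sufficiently large $\beta$ and $N$, the sequence with the inserted step satisfies

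$$
\operatorname{Prob}\big(f(\zeta^*)<\min f+\varepsilon',\ \ |f(\zeta_N)-f(\zeta_0)|<\varepsilon'\big)>1-\varepsilon'.\tag{19}
$$

*Step 3.* Replace each $\Pi_{\alpha_j}$ by $m$ steps of the form (1) with $Z=\vartheta e_{\alpha_j+\pi/2}$, where $\vartheta$ is standard normal. On any chord of positive length this chain satisfies Doeblin's condition, and its invariant law is the one used by $\Pi_{\alpha_j}$. So its $m$-step law converges to that law in total variation. By dominated convergence, (19) remains true for all large $m$.

Next add to each of these steps an independent term $\sigma\vartheta'e_{\alpha_j}$, with $\vartheta'$ standard normal. For $\sigma=0$, almost surely no proposal falls on $\partial A$ and no acceptance test is a tie. So, with the same random inputs, the finite trajectory converges almost surely as $\sigma\to0$. The inequalities in (19) are strict, so (19) holds for some $\sigma\in(0,1)$. All the covariances are now invertible, with largest eigenvalue 1.

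*Step 4.* Join such stages one after another. The $k$th stage starts from $\zeta_0=X_{t_k}$, which is almost surely an interior point. It uses $\varepsilon'=2^{-k}\varepsilon$, an inverse temperature $\beta$ exceeding the previous one by at least 1, and $m\ge e^{k\beta}$. Let $s_k$ be the time corresponding to $\zeta^*$, and let $t_{k+1}$ be the end of the stage.

The covariances of one stage add up to at least $mI$, because both coordinate directions are used $m$ times. This gives statement 1. Statement 2 follows from (19) by the Borel–Cantelli lemma, and statement 3 follows from (19) by summing over $k$. □
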